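# Uniform Sampling Is Asymptotically Minimax for Quantifying Heuristics in High-Dimensional Convex Black-Box Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Zhao and Jia certify that a heuristic design lies in the top fraction $p$ of a search space by comparing it with order $1/p$ uniform samples. For convex performance functions, volume algorithms replace $1/p$ by a power of $\ln(1/p)$, at a cost polynomial in the dimension $d$. We show that, in the worst case, no gain is possible at a cost independent of $d$. Consider tests that use $N$ adaptive, exact evaluations of a convex function to distinguish rank at least $p$ from vanishing rank. For every sequence of convex search spaces, and more generally of log-concave laws, the least sum of the two worst-case error probabilities tends to $(1-p)^N$ as $d\to\infty$. This is the error of uniform sampling. Order $1/p$ evaluations are already necessary when $d\ge\exp(C\ln^3(1/p))$. On the Euclidean ball, the limiting lower bound persists when gradients are observed. With an indifference zone comparable to the spread of the performances, we prove the weaker limiting bound $\exp(\Omega(\ln^{1/4}(1/p)))$ on the number of evaluations. As a corollary, rejection sampling is asymptotically minimax for sampling a log-concave law restricted to a sublevel set of a convex black-box function.

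**Keywords** Ordinal Optimization · Heuristic · Hypothesis Testing · Convexity · Log-concave sampling

## Key notations

| Symbol | Meaning |
|---|---|
| $\Theta,\ \mu$ | The search space in $\mathbb R^d$ and its reference law |
| $J,\ \theta_H$ | The performance function and the heuristic design |
| $R(\theta_H)$ | The rank $\mu\{J<J(\theta_H)\}$ |
| $p,\ L$ | The good enough fraction, and $L=\ln(1/p)$ |
| $N$ | The number of evaluations |
| $\alpha,\ \beta$ | Worst-case Type I and Type II error probabilities |
| $\gamma$ | The standard Gaussian law on $\mathbb R^d$ |
| $\varphi,\ \bar\Phi$ | The standard normal density and upper tail |
| $c,\ C$ | Positive absolute constants, which may vary |

## 1 Introduction

Ordinal Optimization (Ho et al. 1992) judges a design by the fraction of designs that are better. Shen et al. (2010) used this idea to measure the output of any heuristic against a uniform sample. The cost of their test does not depend on the size of the search space. It does grow like $1/p$, and a good heuristic may have a very small rank. They therefore proposed to study non-uniform sampling and better allocation of the simulation budget.

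For an arbitrary performance function no improvement is possible, because the better designs may form a needle in a haystack. The real question is what can be gained when the problem has structure. Convexity is the natural first case. It rules out isolated needles, and every evaluation constrains the function everywhere else.

There are good reasons to expect a large gain. Under the usual regularity conditions, volume algorithms estimate the measure of a convex sublevel set at a cost polynomial in $d$ and $\ln(1/p)$ (Dyer et al. 1991; Lovász and Vempala 2006). Subset simulation (Au and Beck 2001) and nested sampling (Skilling 2006) reach rank $p$ in about $\ln(1/p)$ stages. Under Lipschitz conditions, some sampling methods depend only mildly on $d$, or not at all (Hairer et al. 2014; Gopi et al. 2022). One might hope for a test that is both independent of the dimension and much cheaper than $1/p$.

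We prove that there is none. For every convex search space of sufficiently high dimension, the best adaptive test based on exact evaluations has essentially the same worst-case error as uniform sampling. On the ball, gradients do not help either.

Earlier lower bounds for volume, normalizing constants and log-concave sampling are expressed through dimension, conditioning and accuracy (Rademacher and Vempala 2008; Ge et al. 2020; Chewi et al. 2023). Block and Polyanskiy (2023) analyze the optimality of rejection sampling among methods that select one of the given samples. A recent preprint (arXiv:2612.35381) gives dimension-free bounds for Lipschitz tilts of a Gaussian law. Here the function is convex, it may be evaluated anywhere, and the sublevel set has measure at least a fixed $p$. To our knowledge, no lower bound of order $1/p$ was known in this setting.

The proof borrows two ideas. Intersections of many random half-spaces were studied by Nazarov (2003) and used for query lower bounds by Chen et al. (2024). Hiding some pieces of a convex function behind a maximum goes back to Nemirovski and Yudin (1983). The new step is to combine many spatial scales, ordered so that removing a visible obstacle undoes all the work that made it visible.

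Section 2 collects background and Section 3 defines the testing problem. Section 4 states the results, Section 5 applies them, and Section 6 lists what remains open. The proofs are in the Appendix.

## 2 Preliminary

### 2.1 Brief overview of log-concave search spaces

The basic case is a convex body $\Theta\subset\mathbb R^d$ with its uniform law $\mu$. We allow any law $\mu$ with a log-concave density, such as a Gaussian law, and write $\Theta$ for its support. An invertible affine change of variables preserves convexity and ranks. After such a change, $\mu$ has mean $0$ and covariance $I/d$. The thin-shell theorem of Guédon and Milman (2011) then gives

$$\mu\{\,\big||\theta|-1\big|\ge x\,\}\le C\exp(-c\sqrt d\,x^3),\qquad 0\le x\le1. \tag{1}$$

### 2.2 Brief overview of the probabilistic tools

For $t\ge1$ and $y\ge0$,

$$t\le\frac{\varphi(t)}{\bar\Phi(t)}\le2t,\qquad 1-2y\le\frac{\bar\Phi(t+y/t)}{\bar\Phi(t)}\le e^{-y}. \tag{2}$$

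The first pair consists of the usual Mills ratio bounds. The second follows by integration.

We use two standard properties of a marked Poisson process $\Pi$ with finite intensity measure $\nu$ (Last and Penrose 2017).

- **Mecke's formula.** For $f\ge0$, $E\sum_{a\in\Pi}f(a,\Pi)=\int Ef(a,\Pi\cup\{a\})\,\nu(da)$.
- **Exploration.** Suppose that regions are inspected in turn, each chosen from the earlier findings. Given these findings, $\Pi$ is still Poisson with intensity $\nu$ outside the inspected regions.

## 3 Problem formulation

An instance is a convex function $J:\mathbb R^d\to\mathbb R$ together with a design $\theta_H\in\Theta$. Smaller performances are better. For a small $\rho\in(0,p)$, the hypotheses are

$$H_0:R(\theta_H)\le\rho;\qquad H_1:R(\theta_H)\ge p.$$

Thus the test only has to recognize designs that are far better than required.

A test knows $\mu$, $\theta_H$ and $J(\theta_H)$. It has unlimited computation and randomness, and may evaluate $J$ exactly at up to $N$ adaptively chosen points of $\mathbb R^d$. Lower bounds in this model also hold under independent additive noise, since a test could add that noise itself.

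Let $\alpha$ be the supremum of the probability of rejecting $H_0$ over instances satisfying $H_0$. Let $\beta$ be the supremum of the probability of accepting $H_0$ over instances satisfying $H_1$. Define

$$\mathcal E_\mu(N,p,\rho)=\inf_{\text{tests}}(\alpha+\beta).$$

We write $\mathcal E^\nabla_\mu$ when each evaluation also returns the whole subdifferential of $J$.

The noiseless test of Shen et al. (2010) with threshold one accepts $H_0$ when none of $N$ independent samples from $\mu$ beats $\theta_H$. It shows that

$$\mathcal E^\nabla_\mu(N,p,\rho)\le\mathcal E_\mu(N,p,\rho)\le(1-p)^N+N\rho. \tag{3}$$

Throughout, $\rho_d=\exp(-d^{1/5})$.

## 4 Quantifying heuristics in convex problems

### 4.1 When only performances are observed

**Theorem 1**

*Assumptions:* The number $p\in(0,1)$ and the integer $N\ge1$ are fixed. For each $d$, $\mu_d$ is any law with a log-concave density on $\mathbb R^d$.

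*Conclusion:*

$$\lim_{d\to\infty}\mathcal E_{\mu_d}(N,p,\rho_d)=(1-p)^N.$$

The mechanism is as follows. We cover the unit sphere by random caps at many levels, from coarse to fine, leaving a fraction about $p$ uncovered. The function penalizes every covered direction, and finer caps carry much larger penalties. Adding a large multiple of $|\theta|$ makes the function convex. By Eq. 1, this added term is almost constant under $\mu$.

An evaluation shows the finest level that covers its direction and hides the coarser ones. Escaping that cap requires a move so long that all finer levels are effectively drawn again. What was learned about the finer levels is then useless, and the coarser levels have not been seen. Each new evaluation therefore has no better chance than a uniform sample.

Theorem 1 uses more levels than evaluations, which makes the dimension very large. A counting argument needs only about $L^2$ levels and loses a constant factor.

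**Theorem 2**

*Assumptions:* $p\le1/2$, the law $\mu$ has a log-concave density on $\mathbb R^d$, and $d\ge\exp(CL^3)$ for a sufficiently large absolute constant $C$.

*Conclusion:* For every $N\ge1$,

$$\mathcal E_\mu(N,p,\rho_d)\ge0.9-3Np.$$

In particular, no test valid for all convex instances has a budget polynomial in $\ln(1/p)$ and $\ln d$.

### 4.2 When gradients are observed

Perturbation analysis often supplies gradients together with performances (Ho and Cao 1991). In the construction above, a gradient would show the shortest way out of a cap. The shell of a ball is thin enough to allow further random facets that conceal this direction.

**Theorem 3**

*Assumptions:* The numbers $0<\rho<p<1$ and $N\ge1$ are fixed, and $\mu_d$ is uniform on the unit ball of $\mathbb R^d$.

*Conclusion:*

$$\liminf_{d\to\infty}\mathcal E^\nabla_{\mu_d}(N,p,\rho)\ge(1-p)^N.$$

By Eq. 3, this is sharp as $\rho\to0$.

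### 4.3 When small differences are ignored

In the preceding instances, the better designs beat $\theta_H$ by very little compared with the spread of $J$. A superpolynomial bound in $L$ remains when the margins are comparable to that spread.

**Theorem 4**

*Assumptions:* The laws $\mu_d$ have log-concave densities, only performances are observed, and $p,N$ are fixed with $1\le N<2^{\lfloor cL^{1/4}\rfloor}$ for a sufficiently small absolute constant $c$. The errors $\alpha,\beta$ are taken only over convex instances with $\mu_d\{|J-J(\theta_H)|\le1\}\ge0.99$, and the hypotheses are

$$H_0:\ \mu_d\{J<J(\theta_H)+\tfrac15\}\le\rho_d;\qquad H_1:\ \mu_d\{J<J(\theta_H)-\tfrac15\}\ge p.$$

*Conclusion:* For all sufficiently large $d$, every test has $\alpha+\beta\ge0.9$.

## 5 Examples

*Example 1* Certifying a rank on a box

Let $\Theta=[0,1]^d$ and $p=10^{-6}$, and require $\alpha+\beta\le0.05$. Uniform sampling needs about three million evaluations. By Theorem 1, so does any method based on performance values that must work for every convex $J$ in arbitrarily high dimension. This covers non-uniform sampling, sequential allocation, splitting and surrogate models.

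*Example 2* Sampling the good enough set

Given a convex $J$ and a number $\tau$ with $\mu\{J<\tau\}\ge p$, we wish to sample from $\mu(\,\cdot\mid J<\tau)$. Rejection sampling tries $N$ independent designs and, if all fail, returns one more without evaluating it. Its total variation error is at most $(1-p)^{N+1}$.

**Corollary 1** *Fix $p$ and $N$, and let $\mu_d$ have log-concave densities. The least worst-case total variation error achievable with $N$ evaluations tends to $(1-p)^{N+1}$ as $d\to\infty$. For the uniform law on the ball, the same holds when subdifferentials are observed.*

## 6 Conclusions

Convexity alone does not reduce the worst-case, dimension-independent cost of quantifying a heuristic from performance values. A cheaper guarantee must depend on the dimension or use further information, such as Lipschitz or smoothness bounds. The hard functions constructed here are nonsmooth and badly conditioned, so they do not conflict with guarantees of that kind.

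Three questions are left open:

- Can the dimension in Theorem 2 be reduced to a power of $1/p$?
- Does Theorem 3 hold for boxes or Gaussian laws? Our proof needs the thinner shell of the ball.
- What is the true budget in the setting of Theorem 4?

# Appendix A Proofs

Sections A.1–A.3 analyze a search game on the sphere. Section A.4 converts it into convex instances. Sections A.5–A.8 prove the stated results.

## A.1 Random caps

Fix integers $N,k\ge1$ and numbers $\Lambda>0$, $0<\varepsilon\le1/100$ and $H_1,\dots,H_k\ge0$. We take $H_j=0$ except in Section A.6. Put

$$\lambda=\Lambda/k,\qquad Q=N(1+\Lambda)/\varepsilon,\qquad B_j=2Q(1+H_j).$$

Starting from $r_1=1$, define

$$t_j=\frac{6Q}{r_j},\qquad \delta_j=\frac1{8NQ^2B_j^3t_j},\qquad r_{j+1}=\frac{\delta_j}{2N}. \tag{4}$$

Thus $r_1>\delta_1>r_2>\delta_2>\cdots$.

Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes on $\mathbb R^d$, where level $\Pi_j$ has intensity $\lambda\gamma/\bar\Phi(t_j)$. The *score* of $a\in\Pi_j$ at a unit vector $u$ is

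$$s(a,u)=t_j(\langle a,u\rangle-t_j).$$

The point $a$ *touches* $u$ if $s(a,u)>0$, and *blocks* $u$ if $s(a,u)>\varepsilon$.

If $H_j>0$, each $a\in\Pi_j$ carries $N$ *hints* $a+\sigma_j\xi_l$. Here the $\xi_l$ are independent standard Gaussian vectors and $\sigma_j^2=dN/H_j^2$. If $H_j=0$, there are no hints.

**Lemma 1** *At level $j$, the points touching a fixed $u$ have intensity $\lambda$. Those blocking $u$ have intensity at least $(1-2\varepsilon)\lambda$. If $|u-v|\ge r_j$, the points touching both $u$ and $v$ have intensity at most $\lambda e^{-Q^2}$.*

*Proof* The first two claims follow from the definition and Eq. 2. A point touching both vectors has $\langle a,u+v\rangle>2t_j$, and $|u+v|^2\le4-r_j^2$. The Gaussian measure of these points is therefore at most

$$\bar\Phi\big(t_j(1+r_j^2/8)\big)\le\bar\Phi(t_j)e^{-t_j^2r_j^2/8}\le\bar\Phi(t_j)e^{-Q^2}.\qquad\square$$

## A.2 The search game

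A randomized searcher chooses unit vectors $u_1,\dots,u_N$, called *queries*, one at a time. A query $u$ visits the levels in the order $k,k-1,\dots,1$. On reaching level $j$ it *inspects* that level, and every point of $\Pi_j$ touching $u$ becomes *revealed*. The query *stops* at level $j$ if

1. a point of $\Pi_j$ blocks $u$, or
2. $u$ is within $\delta_j$ of an earlier query that stopped at level $j$.

A query that never stops *passes*.

After each query, the searcher learns where it stopped. It also learns the level and hints of every revealed point, and that point's inner products with all queries so far. Until a point is revealed, the play is the same as if that point were absent.

**Lemma 2** *With probability at least $1-\varepsilon$, the following holds whenever a revealed point $a\in\Pi_j$ touches a query $v$:*

*(a) $v$ is within $3B_j/t_j$ of the query that first revealed $a$;*

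*(b) $s(a,v')\ge s(a,v)-Q^{-2}$ for every query $v'$ within $N\delta_j$ of $v$.*

*Proof* Fix a level and omit its index. Let $V$ be the span of all the queries, and $P_V$ the orthogonal projection onto it. If $a$ is first revealed by $u$, write

$$P_Va=(t+s_0/t)u+w,\qquad s_0=s(a,u)>0,\quad w\perp u.$$

We first show that, with probability at least $1-\varepsilon$, every revealed point satisfies

$$s_0+|w|^2\le B^2. \tag{5}$$

To apply Mecke's formula, insert an independent standard Gaussian point $a$ with its hints. Condition on all other points and on the searcher's random choices. Write $a=m+a'$, where $m$ is the conditional mean of $a$ given its hints. Both terms are centered Gaussians whose covariances are multiples of $I$. The vector $a'$ is independent of the hints and has covariance at most $I$, while $E|m|^2\le H^2$.

Let $u_1^0,\dots,u_N^0$ be the queries made without $a$. Let $\Omega_i$ be the event that query $i$ first reveals $a$. On $\Omega_i$, the first $i$ queries are unchanged and $\langle a,u_i^0\rangle>t$. This last event has probability $\bar\Phi(t)$ and is independent of the components of $m$ and $a'$ orthogonal to $u_i^0$.

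Each later query is determined by the hints and by the projection of $a'$ onto the earlier queries. Hence every new Gram–Schmidt coordinate of $a'$ has conditional second moment at most one. It follows that

$$E[|w|^2;\Omega_i]\le2(H^2+N)\bar\Phi(t).$$

Equation 2 gives $E[s_0;\Omega_i]\le\bar\Phi(t)$. By Markov's inequality and Mecke's formula, the expected number of points violating Eq. 5 is at most

$$\sum_{j=1}^k\frac{3\lambda N(N+H_j^2)}{B_j^2}\le\varepsilon.$$

Now assume Eq. 5. For a unit vector $v\in V$, put $z=t|v-u|$. Then

$$s(a,v)=s_0-\frac12\Big(1+\frac{s_0}{t^2}\Big)z^2+t\langle w,v-u\rangle. \tag{6}$$

If this is positive, then $z^2/2<B^2+Bz$, so $z<3B$. This proves (a).

If also $x=t|v'-v|\le1$, Eq. 6 changes by at most

$$\tfrac12(1+B^2)(6B+1)x+Bx\le8B^3x.$$

Taking $x\le tN\delta$ and using Eq. 4 proves (b). $\square$

A query stopping at level $j$ is linked, through fewer than $N$ uses of rule 2, to a query blocked at level $j$. On the event of Lemma 2, therefore,

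$$\text{every query stopping at level }j\text{ has a revealed point of }\Pi_j\text{ with score}>\varepsilon/2. \tag{7}$$

## A.3 The probability of passing

Put $\pi=e^{-(1-3\varepsilon)\lambda}$.

**Lemma 3** *For every searcher:*

*(a) if $k>N$, then $P\{\text{no query passes}\}\ge(1-\pi^{k-N})^N$;*

*(b) for every $k$, $P\{\text{some query passes}\}\le N(2-\pi)^{-k}$.*

*Proof* Call level $j$ *fresh* for a query $u$ if every earlier query that inspected level $j$ is farther than $r_j$ from $u$. By Lemma 1, the uninspected part of the blocking region then has intensity at least

$$\lambda(1-2\varepsilon-Ne^{-Q^2})\ge(1-3\varepsilon)\lambda.$$

Given the past, this part is empty with probability at most $\pi$, independently across levels.

(a) Suppose that the earlier queries $u_i$ have all stopped, at levels $j_i$. If the next query $u$ is within $\delta_{j_i}$ of some $u_i$, it cannot pass.

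Otherwise, take a level $j$ different from every $j_i$. An earlier query $u_i$ that inspected level $j$ has $j_i<j$, so $|u-u_i|>\delta_{j_i}>r_j$. At least $k-N$ levels are thus fresh, and $u$ passes with conditional probability at most $\pi^{k-N}$. Multiplying over the queries gives (a).

(b) Let $S_j$ be the set of queries that reach level $j$, and $S_0$ the set that pass. Call a member of $S_j$ *new in $S_j$* if it is farther than $\delta_j$ from all earlier members, with $\delta_0=\infty$. Let $A_j$ count the new members. Then $A_k\le N$, and $A_0$ is the indicator that some query passes.

Fix $j\ge1$. Let $F$ count the members of $S_j$ for which level $j$ is fresh. They are all new in $S_j$. Write $F=F^++F^-$, where $F^-$ counts those that stop at level $j$. The opening observation gives $EF^+\le\pi EF$.

Consider a query $u$ that is new in $S_{j-1}$. An earlier member of $S_j$ either belongs to $S_{j-1}$ or stopped at level $j$. In the first case it is farther than $\delta_{j-1}$ from $u$. In the second it is farther than $\delta_j$, by rule 2. Hence $u$ is new in $S_j$.

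Let $D$ count such queries $u$ for which level $j$ is not fresh. Starting from one of them, move repeatedly to an earlier query within $r_j$ that inspected level $j$. This ends at a query $v$ for which level $j$ was fresh, and

$$|u-v|<Nr_j\le\delta_{j-1}/2.$$

Since $u$ is new in $S_{j-1}$, the query $v$ is not in $S_{j-1}$, so it stopped at level $j$. Different queries $u$ give different $v$, since they are more than $\delta_{j-1}$ apart. We have shown

$$A_{j-1}\le F^++D,\qquad D\le F^-,\qquad D+F\le A_j. \tag{8}$$

With $q=1/(2-\pi)$, we have $1-q+q\pi=q$. Therefore

$$EA_{j-1}\le EF^++qED+(1-q)EF^-\le qED+(1-q+q\pi)EF\le qEA_j.$$

Iterating over $j$ gives (b). $\square$

## A.4 From the game to convex instances

Assume that $\mu$ has mean zero and covariance at most $I/d$, and that $\Theta$ contains $u_0/2$ for some unit vector $u_0$. This holds after the normalization of Section 2.1, and it holds for the unit ball.

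Take $\varepsilon^{1/4}\le L/2$ and set

$$\Lambda=L-\varepsilon^{1/4},\qquad b_j=(4Q/\varepsilon)^j,\qquad K=b_k(t_k^2+Q),\qquad \tau=K+\tfrac12.$$

For a unit vector $u$, let

$$G(u)=\max\Big\{0,\ \max_j\max_{a\in\Pi_j}b_j\,s(a,u)\Big\}.$$

Put $G_1=G$ and $G_0=\max\{G,1\}$. Define $\theta_H=u_0/2$ and

$$J_i(\theta)=\max\Big\{\frac\tau2,\ 2\tau\langle\theta,u_0\rangle,\ |\theta|\Big(K+G_i\Big(\frac\theta{|\theta|}\Big)\Big)\Big\},\qquad i=0,1. \tag{9}$$

The last term is taken to be zero at the origin. A point $a\in\Pi_j$ contributes the piece

$$b_jt_j\langle a,\theta\rangle+(K-b_jt_j^2)|\theta|,$$

which is convex. The other pieces are convex too, so $J_0$ and $J_1$ are convex.

Call $\{\,||\theta|-1|<1/(4K)\,\}$ the *shell*, and let $\zeta$ be the $\mu$-measure of its complement. On the shell,

$$K|\theta|<\tau<(K+1)|\theta|. \tag{10}$$

**Lemma 4** *Suppose that $\zeta\le\rho$ and $\zeta+1/d\le\varepsilon p^2$. For every test with $N$ evaluations there is a searcher such that*

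$$\alpha+\beta\ge P\{\text{no query passes}\}-C\sqrt\varepsilon.$$

*Proof* *Step 1: the instances satisfy the two hypotheses.* By Eq. 2, all scores at $u_0$ are below $Q$ except with probability $\Lambda e^{-Q}\le\varepsilon$. In that case $G_i(u_0)\le K$, so $J_0(\theta_H)=J_1(\theta_H)=\tau$. By Eq. 10, the rank under $J_0$ is at most $\zeta$.

Let $U$ be the $\mu$-measure of the designs whose directions are touched by no point. Then

$$EU=e^{-\Lambda}\ge p(1+\varepsilon^{1/4}).$$

Two independent designs satisfy $E\langle\theta,\theta'\rangle^2\le1/d$. If both lie in the shell and their directions are less than $1$ apart, then $\langle\theta,\theta'\rangle>1/4$. So their directions are at least $1$ apart, except with probability $2\zeta+16/d$.

For two such directions, Lemma 1 bounds the probability that both are untouched by $e^{-2\Lambda+\varepsilon}$. Hence

$$\operatorname{Var}U\le e^{-2\Lambda}(e^\varepsilon-1)+2\zeta+16/d\le C\varepsilon p^2.$$

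Chebyshev's inequality gives

$$P\{U<(1+5\varepsilon)p\}\le C\sqrt\varepsilon. \tag{11}$$

An untouched design in the shell has $J_1<\tau$ unless $\langle\theta,u_0\rangle\ge1/2$, and the latter set has measure at most $4/d$. The rank under $J_1$ is therefore at least $U-4\varepsilon p$. Except with probability $C\sqrt\varepsilon$, the instance $J_0$ satisfies $H_0$ and $J_1$ satisfies $H_1$.

*Step 2: the test cannot separate them without a pass.* The searcher runs the test. When the test asks for $\theta\ne0$, the searcher queries $\theta/|\theta|$. It answers using Eq. 9 for $J_1$, with $G$ computed from the revealed points only. Both functions equal $\tau/2$ near the origin, so no query is needed there. Unused queries are made arbitrarily at the end.

Except with probability $N\Lambda e^{-Q}\le\varepsilon$, every point still unrevealed after a query has score below $Q$ at that query. Indeed, the query is then the same as without that point, so Mecke's formula and Eq. 2 apply. Assume this event and the event of Lemma 2.

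Suppose that a query stops at level $j$. By Eq. 7, some revealed point contributes more than $b_j\varepsilon/4>1$ to $G$. Unrevealed points at levels $j,\dots,k$ contribute at most zero. Those at lower levels contribute less than $b_{j-1}Q=b_j\varepsilon/4$. Thus the function used by the searcher agrees with both $J_0$ and $J_1$ in a neighborhood of the requested point.

If no query passes, the test therefore makes the same decision on both instances, given the same random choices. One of these decisions is wrong. For each fixed pair satisfying the two hypotheses, this has probability at most $\alpha+\beta$. Averaging over the pairs proves the lemma. $\square$

## A.5 Proofs of Theorems 1 and 2

For Theorem 1, the upper bound is Eq. 3. For the lower bound, fix a small $\varepsilon$ and take $k=\lceil N/\varepsilon\rceil$. The number $K$ does not depend on $d$, so Eq. 1 gives the assumptions of Lemma 4, with $\rho=\rho_d$, for all large $d$. By Lemma 3(a),

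$$\liminf_{d\to\infty}\mathcal E_{\mu_d}(N,p,\rho_d)\ge\Big(1-e^{-(1-3\varepsilon)(1-\varepsilon)(L-\varepsilon^{1/4})}\Big)^N-C\sqrt\varepsilon.$$

Let $\varepsilon\to0$.

For Theorem 2 we may assume $N\le1/p$. Take $k=\lceil L^2\rceil$ and $\varepsilon=\varepsilon_0/(1+L)$, where $\varepsilon_0$ is a small absolute constant. Equation 4 gives $t_{j+1}/t_j\le768Q^8$. Since $\ln Q=O(L)$, it follows that

$$K\le Q^{Ck}\le\exp(CL^3).$$

If the constant in the theorem is large enough, then $1/(4K)\ge d^{-1/12}$. Equation 1 gives $\zeta\le C\exp(-cd^{1/4})$, and the assumptions of Lemma 4 hold with $\rho=\rho_d$.

The function $f(x)=\ln(2-e^{-x})$ has $f(0)=0$, $f'(0)=1$ and $f''\ge-2$ on $[0,\infty)$. Hence $f(x)\ge x-x^2$, and Lemma 3(b) gives

$$P\{\text{some query passes}\}\le Ne^{-(1-3\varepsilon)\Lambda+\Lambda^2/k}\le Np\,e^{1+\varepsilon^{1/4}+3\varepsilon L}\le3Np$$

for small $\varepsilon_0$. We also choose $\varepsilon_0$ so that the loss $C\sqrt\varepsilon$ in Lemma 4 is at most $0.1$. $\square$

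## A.6 Proof of Theorem 3

Fix a small $\varepsilon$, take $k=\lceil N/\varepsilon\rceil$, and keep $\Lambda$ and $b_j$ as in Section A.4. Choose $\kappa>0$ with $e^{-1/(4\kappa)}\le\min\{\rho,\varepsilon p^2/2\}$. Put

$$y=\frac{6Q^2}p,\qquad \omega=\frac\varepsilon{8y},\qquad T_j^2=\frac{\kappa d}{b_j},\qquad H_j^2=\frac{Nt_j^2b_j}{\omega^2\kappa}.$$

Together with Eq. 4, this defines $t_j,H_j,\delta_j,t_{j+1}$ successively, all independently of $d$. The standard deviation of the hint noise is $\sigma_j=\omega T_j/t_j$. Take $d$ so large that every $T_j^2\ge y$.

Give each $a\in\Pi_j$ its own independent Poisson process $\Xi_a$ with intensity $\gamma/\bar\Phi(T_j)$. Define

$$M_a(u)=\max_{g\in\Xi_a}T_j(\langle g,u\rangle-T_j),\qquad \tilde s(a,u)=s(a,u)+\omega M_a(u)-\varepsilon/8.$$

An empty maximum is $-\infty$. Use $\tilde s$ in place of $s$ in $G$, and take $K=\kappa d$ and $\tau=K+1/2$. The game continues to use $s$.

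A pair $(a,g)$ now contributes the piece

$$b_jt_j\langle a+\sigma_jg,\theta\rangle+\big(K-b_j(t_j^2+\omega T_j^2+\varepsilon/8)\big)|\theta|. \tag{12}$$

Since $b_j\omega T_j^2=\omega K\le K/2$, all pieces are convex for large $d$. Also $K\ge b_kQ$ for large $d$, and

$$\zeta=(1-1/(4K))^d\le e^{-1/(4\kappa)}.$$

It remains to check that Lemma 4 holds with subdifferentials. As before, run the test with answers computed from the revealed points only, now including their processes $\Xi_a$.

*Step 1: a searcher can produce these answers.* For each revealed $a$ and each query $u$, it needs the vectors $a+\sigma_jg$ for the maximizers $g$ in $M_a(u)$.

These maximizers can be found by lowering a hyperplane with normal $u$ until it meets a point of $\Xi_a$, old or new. Let $V$ be the span of the queries so far. The region swept is a union of half-spaces with normals in $V$. So the projection onto $V$ of a new maximizer has a known conditional law, and its component orthogonal to $V$ is an independent standard Gaussian. Almost surely, at most one new point is found for each $a$ at each query.

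The searcher knows $P_Va$. From its stored vectors $a+\sigma_jg$, it can therefore compute $P_Vg$ for all old maximizers and simulate the sweep within $V$. If a new point with projection $g_V$ is found, it takes an unused hint $Z$ of $a$ and stores

$$P_Va+\sigma_jg_V+P_{V^\perp}Z.$$

Given $a$ and the past, this has exactly the law of $a+\sigma_jg$. By Eq. 12, the stored vectors determine the required value and subdifferential. Lemmas 2 and 3 therefore apply to this run.

*Step 2: revealed scores are not lowered much.* The intensity newly swept at one query is stochastically at most an exponential variable of mean one. For each revealed point, the total intensity swept thus has conditional mean at most $N$.

If $M_a(u)<-y$, the swept region has intensity at least

$$\frac{\bar\Phi(T_j-y/T_j)}{\bar\Phi(T_j)}\ge\frac{y\,\varphi(T_j)}{T_j\bar\Phi(T_j)}\ge y.$$

The expected number of revealed points is at most $N\Lambda$. Except with probability $N^2\Lambda/y\le\varepsilon$, we therefore have $\tilde s\ge s-\varepsilon/4$ for every revealed point, at every query from its revelation onward. The point in Eq. 7 still contributes more than $b_j\varepsilon/4$.

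*Step 3: unrevealed points remain hidden.* For a fixed $u$ and $x\ge0$, Eq. 2 gives $P\{M_a(u)\ge x\}\le e^{-x}$. The intensity density of level-$j$ scores at $-z\le0$ is

$$\frac{\lambda\varphi(t_j-z/t_j)}{t_j\bar\Phi(t_j)}\le2\lambda e^z.$$

Since $\omega\le1/2$, the expected number of points with $\tilde s(a,u)\ge\max\{s(a,u),0\}$ is at most

$$\Lambda e^{-y}\Big(1+\int_0^\infty2e^{z-z/\omega}\,dz\Big)\le3\Lambda e^{-y}\le\frac{\varepsilon^2p}{2N}. \tag{13}$$

By Mecke's formula, except with probability $\varepsilon$, we have $\tilde s<\max\{s,0\}$ for all points at $u_0$ and for all unrevealed points at every query. Thus the upper bounds on contributions used in Lemma 4 remain valid.

Finally, Eq. 13 and Markov's inequality show that, except with probability $\varepsilon$, the untouched designs with $G>0$ have measure at most $\varepsilon p$. The rank under $J_1$ is then at least $U-5\varepsilon p$, which suffices by Eq. 11.

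Lemma 4 therefore holds for tests observing subdifferentials. Apply Lemma 3(a), let $d\to\infty$, and then let $\varepsilon\to0$. $\square$

## A.7 Proof of Theorem 4

Let $\varepsilon$ be a small absolute constant. Take $H_j=0$, $k=\lfloor cL^{1/4}\rfloor$, $\Lambda=L-\varepsilon^{1/4}$ and $\eta=1/(16k)$. The assumption on $N$ means that $k\ge1$ and $N<2^k$. For small $c$ we have $\lambda\ge1$.

Let $\bar s_j$ be the mean score of a level-$j$ point conditioned to touch a fixed direction. By Eq. 2, $1/4\le\bar s_j\le1$. Define

$$Y_j(u)=\frac1{\lambda\bar s_j}\sum_{a\in\Pi_j}\max\{s(a,u),0\},\qquad G(u)=\max_j\{Y_j(u)+4\eta j\}.$$

Use this $G$ in Eq. 9. The sum is the maximum of the sums over subsets of $\Pi_j$, so both functions are convex whenever $K\ge4|\Pi_j|t_j^2$ for all $j$. The laws of the numbers $|\Pi_j|$ do not depend on $d$. Choose a constant $K\ge2$ for which these inequalities hold with probability at least $1-\varepsilon$, and put $\tau=K+1/2$.

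*Concentration.* By Eq. 2, the $l$-th moment of a touching score is at most $l!$. The centered sum in $Y_j$ therefore has log moment generating function at most $2\lambda x^2$ for $|x|\le1/2$. For fixed $u$, Chernoff's bound gives

$$P\{|Y_j(u)-1|\ge\eta\}\le2e^{-\lambda\eta^2/128}\le\frac\varepsilon{Nk}. \tag{14}$$

The last inequality holds for small $c$, because $\lambda\eta^2\ge k/(512c^4)$.

*The modified game.* Replace stopping rule 1 by the condition $Y_j(u)>1-\eta$. In addition, let a query inspect every level that is not fresh for it, even if it does not reach that level. These extra inspections do not affect where it stops.

The proof of Lemma 2 is unchanged. So is the proof of Eq. 8, since a query inspecting a fresh level must have reached it.

Except with probability $4\varepsilon$, the following three statements hold:

1. The conclusion of Lemma 2 holds.
2. At most $Q$ points are revealed.
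3. $|Y_j(u)-1|<\eta$ whenever level $j$ is fresh for a query $u$.

Statement 2 follows from Markov's inequality. For statement 3, note that $3B_j/t_j=r_j$, so Lemma 2(a) prevents previously revealed points of a fresh level from touching $u$. Fill the previously inspected part of the touching region with an independent Poisson process. The resulting sum has exactly the law in Eq. 14. Over all queries and levels, the added processes are empty except with probability $N^2\Lambda e^{-Q^2}\le\varepsilon$.

On these events, $F^+=0$ at every level. Equation 8 gives $A_{j-1}\le A_j/2$. Thus $A_0\le N2^{-k}<1$, and no query passes.

*The answers agree.* If a query stops at level $j$, statements 1 and 2 give

$$Y_j(u)>1-\eta-\frac{Q\cdot Q^{-2}}{\lambda\bar s_j}\ge1-2\eta.$$

Every uninspected level $i$ is fresh and has $i<j$. Hence

$$Y_i(u)+4\eta i<1-3\eta+4\eta j<Y_j(u)+4\eta j.$$

So $G(u)$ is determined by the inspected levels and exceeds one. A searcher answering from those levels reproduces the run of the test on both $J_0$ and $J_1$.

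*The hypotheses hold.* By Eq. 14, a fixed direction has $G\le5/4+\eta$ except with probability $\varepsilon$. Except with probability $C\varepsilon$, this bound holds at $u_0$ and on a set of designs of measure at least $0.995$. In particular, $J_i(\theta_H)=\tau$.

As $d\to\infty$, we have $|\theta|\to1$ and $\langle\theta,u_0\rangle\to0$ in $\mu_d$-probability. Since $G\ge1/4$, both instances then satisfy $\mu_d\{|J_i-\tau|\le1\}\ge0.99$ for large $d$.

The bound $J_0\ge(K+1)|\theta|$ and Eq. 1 give $H_0$. An untouched direction has $G=1/4$, so Eq. 11 gives $H_1$ for $J_1$, except with probability $C\sqrt\varepsilon$. As in Lemma 4, $\alpha+\beta\ge1-C\sqrt\varepsilon\ge0.9$. $\square$

## A.8 Proof of Corollary 1

Rejection sampling gives the upper bound. For the lower bound, use $J_1$ from Section A.4, or from Section A.6 for subdifferentials. Play the game with $N+1$ queries, the last being the direction of the sampler's output.

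Let $A$ be the part of the shell on which $J_1<\tau$. Whenever $\mu\{J_1<\tau\}\ge p$, the target law gives $A$ probability at least $1-\zeta/p\ge1-\varepsilon$.

On the events used in Lemma 4, if no query passes, the output is either zero or has $G>1$ in its direction. By Eq. 10, it lies outside $A$. Averaging over the instances, the worst-case total variation error is at least $P\{\text{no query passes}\}-C\sqrt\varepsilon$. Lemma 3(a), with the limits taken as in Section A.5, gives $(1-p)^{N+1}$. $\square$
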